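# A Necessary and Sufficient Convergence Criterion for Consistent Iterative Methods in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study iterative methods whose step is a fixed finite formula in the last $d$ iterates and in values, derivatives and integral divided differences of the operator, and which solve linear equations in one step. The Newton, secant, Traub and Jarratt methods are examples. We prove that such a method converges on all Banach space problems satisfying the Kantorovich conditions with $\ell\eta\le h<1/2$ if and only if, for some $H\in(h,1/2)$, it is merely well defined on all problems with $\ell\eta\le H$. The scaled errors then obey a doubly exponential bound depending only on $h$, $H$ and $d$. The best constant $h$ is determined to within $64/n^2$ by whether the first $nd$ steps are well defined. If the coefficients are rational and only convex combinations of derivatives and divided differences are inverted, a single algorithm computes this constant to any accuracy. A local criterion, under center and restricted Lipschitz conditions, also covers Steffensen-like methods and Stirling's method.

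**Keywords:** iterative methods; Banach space; convergence criterion; majorizing sequence; equivalence theorem

## 1. Introduction

Let $T_1,T_2$ be real Banach spaces, and let $F:\Omega\subseteq T_1\to T_2$ be continuously differentiable on an open convex set. A solution $x^*$ of

$$F(x)=0 \tag{1}$$

usually has to be found by iteration. Write $[u,v;F]=\int_0^1F'(v+\tau(u-v))\,d\tau$, so that $[u,u;F]=F'(u)$. Some typical methods are listed below.

Newton's:
$$x_{k+1}=x_k-F'(x_k)^{-1}F(x_k). \tag{2}$$

Secant:
$$x_{k+1}=x_k-[x_k,x_{k-1};F]^{-1}F(x_k). \tag{3}$$

Traub's, with $s_k=F'(x_k)^{-1}F(x_k)$:
$$x_{k+1}=x_k-s_k-F'(x_k)^{-1}F(x_k-s_k). \tag{4}$$

Jarratt's, with $J_k=F'(x_k-\tfrac23s_k)$:
$$x_{k+1}=x_k-\tfrac12\big(3J_k-F'(x_k)\big)^{-1}\big(3J_k+F'(x_k)\big)s_k. \tag{5}$$

Steffensen-like, for $T_1=T_2$ (Stirling's method is the case $\lambda_1=\lambda_2=-1$):
$$x_{k+1}=x_k-[x_k+\lambda_1F(x_k),\,x_k+\lambda_2F(x_k);F]^{-1}F(x_k). \tag{6}$$

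Each of them has the form

$$x_{k+1}=\varphi(x_k,\dots,x_{k-d+1}). \tag{7}$$

Argyros [1] asked whether single-step methods admit one convergence criterion and one analysis, and whether known criteria can be weakened without new hypotheses. His answer is a single rational majorizing sequence with many parameters. As in earlier general theories [2–4], the resulting criterion is sufficient only, and the majorization must be verified for each method. Three questions therefore remain.

- **Q1** Is there a unified criterion that is necessary as well as sufficient?
- **Q2** Is there an error bound that does not depend on the formula $\varphi$?
- **Q3** Which criteria can be weakened, and can the weakest one be found by a uniform procedure?

We answer them for the *consistent* methods defined in Section 2, in the worst case over all Banach space problems satisfying the Kantorovich conditions. Theorem 1 answers Q1 and Q2. A method that can always be carried out when $\ell\eta\le H$ must converge, at a universal doubly exponential rate, when $\ell\eta<H$, and a converse holds. Thus a cycle or an extraneous fixed point on one problem forces a breakdown in finitely many steps on a slightly harder problem. Theorems 2 and 3 answer Q3; the algorithm in Theorem 3 needs the additional restrictions stated in the abstract. Theorem 4 is the local counterpart. It is the only one that covers (6), and the only one with a separate center-Lipschitz constant.

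Exact results have been known for particular methods. For Newton's method they include Kantorovich's constant $1/2$ [5] and optimal convergence radii [6–8]. Rubbens, Bousselmi, Hendrickx and Glineur [9] obtain exact worst cases for a fixed number of steps of second-order methods, for functions of one variable. On an interval, convergence can be characterized by the absence of 2-cycles; see Kahan [10]. We know of no earlier necessary and sufficient criterion for a class of methods as wide as ours.

Our statement is modeled on the Lax–Richtmyer equivalence theorem [11], from which we borrow the words "consistent" and "stable". That boundedness can force convergence is familiar for holomorphic maps, through the Schwarz lemma and the Earle–Hamilton theorem [12]. Here $F'$ is only Lipschitz. In place of analyticity we couple several copies of (1) into a chain that magnifies the error of every consistent method at once. The chain is built along a standard Newton continuation path (compare [6]).

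Section 2 contains the theorems and proofs, Section 3 three examples, and Section 4 the conclusions.

## 2. Universal Majorizing Sequences and Convergence Analysis

We first make (7) precise. A *method* is a finite list of instructions $\varphi$, independent of $F$ and of the spaces, that takes $d$ points and returns one point. It works with points of $T_1$, vectors of $T_1$ or $T_2$, and bounded linear operators between these spaces. The two spaces are treated as distinct even if they coincide. The following instructions are allowed.

- **(I1)** Subtract two points, or add a vector of $T_1$ to a point. Form a linear combination, with fixed real coefficients, of vectors in the same space or of operators between the same spaces.
- **(I2)** Evaluate $F(u)$ or $[u,v;F]$ at points already available.
- **(I3)** Take an identity operator, compose two operators, invert an operator, or apply an operator to a vector.

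The *nodes* of a step are its inputs, its output and the arguments used in (I2). A step is *defined* if its nodes lie in $\Omega$ and every operator to be inverted has a bounded inverse.

The method is *consistent* if, for every isomorphism $A:T_1\to T_2$, the step for $F(x)=Ax$ on $\Omega=T_1$ is defined and returns $0$ for all inputs. Methods (2)–(5) are consistent.

Let $U(x,r)$ denote the open ball. We use the Kantorovich conditions **(C)**: $\Omega=U(x_0,1/\ell)$, the operator $F'(x_0)$ is invertible, and

$$\|F'(x_0)^{-1}(F'(u)-F'(v))\|\le\ell\|u-v\|\quad\text{for all }u,v\in\Omega,$$
$$\|F'(x_0)^{-1}F(x_0)\|\le\eta,\qquad \|x_{-i}-x_0\|\le\eta\quad(0\le i<d).$$

A *problem of level $h$* consists of spaces, an operator and starting points satisfying (C) with $\ell\eta\le h$. We consider levels $0<h<1/2$. By the affine invariant Newton–Kantorovich theorem [5,13], such a problem has exactly one solution $x^*$ in $\Omega$.

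**Definition 1.** At level $h$, a method is

- *$n$-stable* if its first $nd$ steps are defined for every problem of level $h$;
- *stable* if it is $n$-stable for every $n\ge1$;
- *convergent* if it is stable and $x_k\to x^*$ for every problem of level $h$.

Each property passes to lower levels.

We may translate, multiply the norm of $T_1$ by $\ell$, and replace $F$ by $F'(x_0)^{-1}F$. The instructions commute with these changes. It is therefore enough to treat *normalized* problems, in which $T_1=T_2=X$, $x_0=0$, $F'(0)=I$, $\ell=1$ and $\eta=h$. For these, the Banach lemma and Taylor's formula give

$$\|F'(u)^{-1}\|\le\frac1{1-\|u\|},\qquad \|F(v)-F(u)-F'(u)(v-u)\|\le\tfrac12\|v-u\|^2. \tag{8}$$

If $m$ steps are defined, we can *restart*: restrict $F$ to $U(x_m,1-\|x_m\|)$ and take the last $d$ iterates as starting points. By (8), the restarted problem has level

$$\Lambda_m=\frac{\max\big\{\|F'(x_m)^{-1}F(x_m)\|,\ \max_{0\le i<d}\|x_{m-i}-x_m\|\big\}}{1-\|x_m\|}. \tag{9}$$

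Steps that are defined for the restarted problem continue the original iteration.

Next we introduce the chain. Superscripts denote components. Given $F$ and isomorphisms $A_1,\dots,A_n:T_1\to T_2$, define $\Phi:\Omega^{n+1}\to T_2^{n+1}$ by

$$\Phi^0(y)=F(y^0),\qquad \Phi^j(y)=F(y^{j-1})+A_j(y^j-y^{j-1})\quad(1\le j\le n). \tag{10}$$

A consistent method makes the components agree, one after another.

**Lemma 1.** *Suppose that the first $m$ steps of a consistent method are defined for $\Phi$, with iterates $y_k$. Then the first $m$ steps are defined for $F$ from the starting points $y^0_{-i}$, and their iterates are $x_k=y_k^0$. Moreover,*

$$y_k^j=x_k\qquad\text{whenever }1\le j\le n\text{ and }(j-1)d<k\le m. \tag{11}$$

**Proof.** In either product space, let $S_j=\{v:v^0=\dots=v^j\}$. Fix $j\ge1$, and put $S=S_{j-1}$ and $\Delta v=v^j-v^{j-1}$. Consider one step for $\Phi$ whose inputs $y$ lie in $S$. We compare it with the step for $F$ from the inputs $y^0$, and with the step for the linear map $A_j$ from the inputs $\Delta y$. For a linear map, the operators produced by a step do not depend on its inputs.

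We prove two assertions by induction over the instructions.

(a) Every point or vector $v$ produced lies in $S$. Its counterparts in the other two steps are $v^0$ and $\Delta v$.

(b) Every operator $B$ produced is block lower triangular. Its diagonal is $(B_0,\dots,B_n)$, where $B_0$ is its counterpart for $F$ and $B_i$ is its counterpart for $A_i$. Also $BS\subseteq S$, and $\Delta Bv=B_j\Delta v$ for $v\in S$.

For $y\in S$, definition (10) gives $\Phi(y)\in S$ and $\Delta\Phi(y)=A_j\Delta y$. Furthermore,

$$(\Phi'(y)v)^0=F'(y^0)v^0,\qquad(\Phi'(y)v)^i=F'(y^{i-1})v^{i-1}+A_i(v^i-v^{i-1}). \tag{12}$$

Hence $\Phi'(y)$ satisfies (b), and so do divided differences at points of $S$. This settles (I2). Identities, linear combinations, compositions and applications clearly preserve (a) and (b).

Suppose that an operator $B$ is inverted. Consistency makes $B_1,\dots,B_n$ invertible, so the lower right $n\times n$ corner of $B$ is invertible. Since $B$ is invertible, so is $B_0$. Thus $B^{-1}$ is lower triangular with diagonal blocks $B_i^{-1}$.

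Let $w\in S$, $v=B^{-1}w$ and $\bar v=(v^0,\dots,v^0)$. Both $B\bar v$ and $w$ lie in $S$, and they have the same component $0$. So the components $0,\dots,j-1$ of $B(v-\bar v)$ vanish. By triangularity the same is true of $v-\bar v$, that is, $v\in S$. Then $\Delta v=B_j^{-1}\Delta w$, which proves (b) for $B^{-1}$.

It follows that the step for $F$ is defined. By consistency, the output $y_+$ for $\Phi$ satisfies $\Delta y_+=0$. Thus inputs in $S_{j-1}$ give an output in $S_j$. All starting points lie in $S_0$, and (11) follows by induction on $j$. $\square$

For $0<h<H<1/2$, define the majorizing sequences

$$z_0=\frac Hh,\qquad z_{j+1}=\frac{z_j^2+z_0}{2}, \tag{13}$$

and, with $c_j=1-2h+2Hr_j^2$,

$$w_0=1,\quad r_0=\frac hH,\qquad w_{j+1}=\frac{w_j^2+c_j}{2w_j},\quad r_{j+1}=\frac{r_j^2}{w_j}. \tag{14}$$

They contain no information about the method.

**Lemma 2.** *The sequence $\{z_j\}$ increases to infinity doubly exponentially. The sequence $\{r_j\}$ decreases, and $z_jr_j\le w_j\le1$.*

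**Proof.** The first assertion follows from $z_{j+1}-z_j\ge(z_0-1)/2>0$ and $z_{j+1}/2\ge(z_j/2)^2$.

Suppose that $r_j\le r_0$ and $w_j/r_j\ge z_j$, as is the case for $j=0$. Then $r_{j+1}\le r_j/z_j<r_j$, and

$$\frac{c_j}{r_j^2}\ge(1-2h)z_0^2+2hz_0\ge z_0,\qquad \frac{w_{j+1}}{r_{j+1}}=\frac{w_j^2+c_j}{2r_j^2}\ge z_{j+1}.$$

This completes the induction. Finally, put $c_{-1}=1$. The numbers $c_{-1},c_0,c_1,\dots$ decrease, and $w_j^2\ge c_{j-1}$ by the arithmetic–geometric mean inequality. Hence $w_{j+1}\le w_j$. $\square$

The next lemma is the main step. It turns a problem of level $h$ into a chain of level $H$ in which the last component is magnified by $1/r_n$.

**Lemma 3.** *Let $0<h<H<1/2$, and let a consistent method be $n$-stable at level $H$. Then for every normalized problem of level $h$,*

$$\|x_k-x^*\|<2r_n\quad\text{for }(n-1)d<k\le nd,\qquad\text{and}\qquad\Lambda_{nd}\le\frac{2z_n}{(z_n-1)^2}. \tag{15}$$

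**Proof.** Put $\beta_{-1}=1$ and $\beta_j=Hr_j^2/h$. These numbers decrease, and $c_j=1-2h+2h\beta_j$ for $j\ge-1$. Define

$$p_0=0,\qquad p_{j+1}=p_j-F'(p_j)^{-1}\big(F(p_j)-\beta_jF(0)\big). \tag{16}$$

We claim that

$$\|p_j\|\le1-w_j,\qquad\|F(p_j)-\beta_{j-1}F(0)\|\le\tfrac12(w_j^2-c_{j-1}). \tag{17}$$

For $j=0$ all four quantities vanish. If (17) holds for $j$, then

$$\|F(p_j)-\beta_jF(0)\|\le\tfrac12(w_j^2-c_{j-1})+h(\beta_{j-1}-\beta_j)=\tfrac12(w_j^2-c_j).$$

By (8), $\|p_{j+1}-p_j\|\le(w_j^2-c_j)/(2w_j)=w_j-w_{j+1}$, and

$$\|F(p_{j+1})-\beta_jF(0)\|\le\tfrac12(w_j-w_{j+1})^2=\tfrac12(w_{j+1}^2-c_j).$$

So (17) holds for $j+1$.

Form the chain (10) with $A_j=F'(p_{j-1})$, so that $\|A_j^{-1}\|\le1/w_{j-1}$. Give $X^{n+1}$ the norm

$$\|y\|=\max_{0\le j\le n}\frac{\|y^j\|}{r_j}.$$

Let $p=(p_0,\dots,p_n)$, and take the starting points $y_{-i}=(x_{-i},p_1,\dots,p_n)$, so that $y_0=p$. We verify (C) for $\Phi$ on $U(p,1)$, with $\ell=1$ and $\eta=H$.

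*Domain.* If $\|y-p\|<1$, then $\|y^j\|<1-w_j+r_j<1$. Thus $U(p,1)\subseteq\Omega^{n+1}$.

*Derivative.* By (12), $\Phi'(p)=\operatorname{diag}(I,A_1,\dots,A_n)$. For $j\ge1$, component $j$ of $\Phi'(p)^{-1}(\Phi'(y)-\Phi'(\bar y))v$ is

$$A_j^{-1}\big(F'(y^{j-1})-F'(\bar y^{j-1})\big)v^{j-1}.$$

Its norm is at most $(r_{j-1}^2/w_{j-1})\|y-\bar y\|\|v\|=r_j\|y-\bar y\|\|v\|$. For component $0$ the corresponding factor is $r_0^2\le r_0$. So the Lipschitz condition holds with $\ell=1$.

*Initial data.* For $j\ge1$, (16) shows that component $j$ of $\Phi'(p)^{-1}\Phi(p)$ is $\beta_{j-1}A_j^{-1}F(0)$. Its norm is at most $Hr_{j-1}^2/w_{j-1}=Hr_j$. Component $0$ has norm at most $h=Hr_0$. Likewise $\|y_{-i}-p\|\le h/r_0=H$.

Hence the chain is a problem of level $H$, and it has a solution in $U(p,1)$. By (10), this solution must be $(x^*,\dots,x^*)$. By hypothesis, the first $nd$ steps for the chain are defined, and their iterates lie in $U(p,1)$. Reading component $n$ and using (11), we obtain

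$$\|x^*-p_n\|<r_n,\qquad\|x_k-p_n\|<r_n\quad\text{for }(n-1)d<k\le nd.$$

This proves the first part of (15).

Put $x=x_{nd}$ and $\omega=1-\|x\|$. Then $\omega>w_n-r_n\ge(z_n-1)r_n$. The last $d$ iterates are within $2r_n$ of each other, and (8) gives

$$\|F'(x)^{-1}F(x)\|\le\|x-x^*\|+\frac{\|x-x^*\|^2}{2\omega}.$$

With $s=2/(z_n-1)$, it follows that $\Lambda_{nd}\le s+s^2/2=2z_n/(z_n-1)^2$. $\square$

We can now prove the unified criterion.

**Theorem 1.** *For a consistent method and $0<h<1/2$, the following are equivalent.*

1. *The method is convergent at level $h$.*
2. *The method is stable at some level $H\in(h,1/2)$.*
3. *For some $n\ge1$ and some $H\in(h,1/2)$, the method is $n$-stable at level $H$ and*
$$2z_n<h(z_n-1)^2. \tag{18}$$

*If $H$ is as in assertion 2, then for every problem of level $h$ and every $k\ge1$,*

$$\ell\|x_k-x^*\|\le2r_n\le\frac2{z_n},\qquad n=\lceil k/d\rceil. \tag{19}$$

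**Proof.** Assume 2. Lemmas 2 and 3 give (19), and hence 1. They also give 3, since (18) holds for large $n$.

Assume 3. By continuity, (18) remains true when $h$ is replaced, in both (13) and (18), by a slightly larger $h'<H$. By Lemma 3, every problem of level $h'$ admits $nd$ steps, after which the restarted problem again has level $h'$. Repeating this shows that the method is stable at level $h'$, which is 2.

Finally, assume 1 and suppose that 2 fails. Choose $H_\nu\downarrow h$ and normalized problems $F_\nu$ of level $H_\nu$, on spaces $X_\nu$, for each of which some step is undefined. Set

$$\hat F_\nu=F_\nu-(1-h/H_\nu)F_\nu(0),$$

and give $\hat F_\nu$ the starting points of $F_\nu$ multiplied by $h/H_\nu$. This is a normalized problem of level $h$.

Let $X$ be the $\ell^\infty$-sum of the spaces $X_\nu$. For $N\le\infty$, let $\mathcal P_N$ be the problem on the open unit ball of $X$ whose component $\nu$ is $\hat F_\nu$ for $\nu<N$ and $F_\nu$ for $\nu\ge N$, with the corresponding starting points. The remainder estimate in (8) is uniform in $\nu$, so these operators are Fréchet differentiable with 1-Lipschitz derivative.

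The problem $\mathcal P_\infty$ has level $h$, so the method converges on it. By (9), it satisfies $\Lambda_m<h$ for some $m$. The problem $\mathcal P_N$ differs from $\mathcal P_\infty$ only in the starting points and in an additive constant, each by at most $H_N-h$. All instructions are continuous, and being defined is an open condition. So for large $N$, the first $m$ steps are defined for $\mathcal P_N$ and $\Lambda_m<h$ still holds.

By 1, applied to the restarted problem, all steps are defined for $\mathcal P_N$. The instructions act componentwise, and the blocks of an invertible diagonal operator are invertible. Hence all steps are defined for $F_N$, a contradiction. $\square$

Let $h^*$ be the supremum of the levels in $(0,1/2)$ at which the method is convergent. Let $h_n$ be the supremum of those at which it is $n$-stable. An empty supremum is taken to be $0$. We call $h^*$ the *Kantorovich constant* of the method.

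**Theorem 2.** *A consistent method is convergent at level $h\in(0,1/2)$ if and only if $h<h^*$. Moreover, for every $n\ge1$,*

$$0\le h_n-h^*\le\frac{64}{n^2}. \tag{20}$$

**Proof.** By Theorem 1, convergence at level $h$ implies stability at some $H>h$, and hence convergence at every level in $(h,H)$. This gives the first assertion. The inequality $h^*\le h_n$ is clear.

Put $\gamma=64/n^2$. We may assume that $h_n>\gamma$, which forces $n\ge12$. Take $H\in(\gamma,h_n)$ and $h=H-\gamma$. It is enough to prove (18), since we can then let $H\uparrow h_n$.

Set $\epsilon=\gamma/h>2\gamma$ and $u_j=z_j-1$. Then

$$u_0=\epsilon,\qquad u_{j+1}=u_j+\tfrac12(u_j^2+\epsilon),$$

and (18) reads

$$\frac{u_n}{\epsilon}\cdot\frac{u_n}{1+u_n}>\frac2\gamma .$$

As a function of $\epsilon$, $u_n$ is a polynomial with nonnegative coefficients and no constant term. The left side therefore increases with $\epsilon$, and it suffices to treat $\epsilon=2\gamma$. In that case the inequality holds if $u_n\ge5$.

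Let $\sigma=\sqrt\epsilon=\sqrt{128}/n$ and $\alpha_j=\arctan(u_j/\sigma)\in(0,\pi/2)$. Then

$$\tan(\alpha_{j+1}-\alpha_j)=\frac{\sigma(u_{j+1}-u_j)}{\sigma^2+u_ju_{j+1}}=\frac{\sigma}{2+u_j}.$$

If $u_n<5$, summing gives $n\arctan(\sigma/7)<\pi/2$. But $\arctan t\ge t-t^3/3$ gives $n\arctan(\sigma/7)>1.6$ for $n\ge12$. Hence $u_n\ge5$. $\square$

**Remark 1.** (a) For a consistent method under (C), every valid criterion $\ell\eta\le h$ with $h<1/2$ can be weakened without further hypotheses. Below $1/2$, the weakest valid criterion is the strict inequality $\ell\eta<h^*$.

(b) By continuity, (19) holds with $H=h^*$ for every $h<h^*$.

(c) We always have $h^*>0$. Indeed, consider the first $d$ steps on a normalized problem of small level $H$. By induction over the instructions, points and vectors are $O(H)$ and operators are $cI+O(H)$, uniformly in the problem. Consistency gives $c\ne0$ for the inverted operators, so $h_1>0$. For fixed $H<h_1$ we have $z_1\ge H^2/(2h^2)$, and (18) holds with $n=1$ for small $h$.

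The number $h_n$ involves finitely many steps, but still all Banach spaces. We now reduce it to a finite computation. A method is *of averaging type* if every operator that it inverts is formed as a convex combination of divided differences, derivatives included. Methods (2)–(4) are of this type, while (5) is not.

**Lemma 4.** *From an integer $N\ge1$ and a rational $\delta\in(0,1)$ one can compute an integer $K$ with the following property. Let $E$ be a normed space of dimension $N$, and let $G$ map its open unit ball into a Banach space $X$, with $G(0)=0$, $G'(0)=0$ and $G'$ 1-Lipschitz. Then some polynomial $P:E\to X$ of degree at most $K$ has the same three properties on the ball and satisfies $\|P'-G'\|\le\delta$ there.*

**Proof.** Put $\sigma=\delta/9$. In the coordinates of an Auerbach basis, $|y|_\infty\le\|y\|\le N|y|_\infty$. Let $g(y)=G((1-\sigma)y)$ for $\|y\|\le1+\sigma$, and $g(y)=0$ otherwise. On the unit ball, $\|g'-G'\|\le2\sigma$.

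Fix an explicit smooth probability density $\chi$ supported in $|y|_\infty\le\sigma/N$. On the unit ball, $\|(g*\chi)''\|\le1$ and $\|(g*\chi)'-G'\|\le3\sigma$.

Choose a scalar polynomial $\pi$ whose partial derivatives of order at most two are within $\sigma/(4^NN^2)$ of those of $\chi$ on $[-3,3]^N$. A Bernstein polynomial will do, and its degree is computable from $N$ and $\sigma$ alone. Since $\|g\|\le1$ and $g$ vanishes outside $[-2,2]^N$, the polynomial $Q=g*\pi$ satisfies $\|Q''\|\le1+\sigma$ and $\|Q'-G'\|\le4\sigma$ on the unit ball. Then

$$P(y)=\frac{Q(y)-Q(0)-Q'(0)y}{1+\sigma}$$

has the three properties, and $\|P'-G'\|\le9\sigma$. $\square$

**Theorem 3.** *There is an algorithm that, given a consistent method of averaging type with rational coefficients and a rational $\varepsilon>0$, returns its Kantorovich constant with error at most $\varepsilon$.*

**Proof.** Fix $n$ and rationals $0<h<H<1/2$. We show how to compute an integer $M$ such that failure of $n$-stability at level $h$ implies the following statement.

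> **(W)** One of the first $nd$ steps is undefined for some normalized problem of level $H$ whose space has dimension at most $M$, whose norm is the maximum of the absolute values of at most $M$ linear functionals, and whose operator is a polynomial of degree at most $M$.

*Step 1: a finite-dimensional model.* Choose a rational $\theta<1$ with $h\le\theta^3H$. Take a normalized problem of level $h$ for which one of the first $nd$ steps is undefined. Write it as $F(x)=x+a-G(x)$, where $a=F(0)$.

Convex combinations of divided differences at points of the unit ball are invertible. The failure is therefore caused by a node outside the ball. Let $u$ be the first node, in order of computation, with $\|u\|\ge\theta$.

Let $\delta$ and $m$ be parameters to be chosen. Let $E_0\subseteq X$ be spanned by $a$ and the starting points. Given $E_{j-1}$, apply Lemma 4 to the restriction of $G$ to its unit ball, obtaining $P_j$. Let $E_j$ be spanned by $E_{j-1}$ and the coefficients of $P_j$. On $E=E_0\times\dots\times E_m$, with the maximum norm, define

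$$\Psi^0(y)=y^0+a,\qquad\Psi^j(y)=y^j+a-P_j(y^{j-1})\quad(1\le j\le m).$$

With the starting points $(x_{-i},\dots,x_{-i})$, this is a normalized problem of level $h$. Its dimension and degree have bounds computable from $d$, $\delta$ and $m$.

*Step 2: comparison of the two runs.* We choose $\delta$ and $m$ so that the run for $\Psi$ reaches a node of norm at least $\theta^2$. Hats denote counterparts in that run. We may assume that all its nodes preceding $\hat u$ have norm less than $\theta^2$.

Put $\vartheta=(1+\theta)/2$ and $\epsilon_j=\delta+\vartheta^j$, so that $\epsilon_{j-1}\le\epsilon_j/\vartheta$. We claim that every point or vector $v$ computed up to and including $u$ satisfies

$$\|v\|\le C,\qquad\|\hat v\|\le C,\qquad\|\hat v^j-v\|\le C\epsilon_j\quad(0\le j\le m). \tag{21}$$

Here and below, constants are computable from the method, $n$ and $\theta$, and do not depend on $F$, $\delta$ or $m$. Since $\epsilon_0\ge1$, the case $j=0$ follows from the first two bounds after doubling $C$.

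The claim holds for the starting points and is preserved by (I1). It is preserved by evaluation of $F$, because $\|P_j(\hat v^{j-1})-G(v)\|\le\delta+C\epsilon_{j-1}$.

Expanding operator sums and products, we may assume that operators are used only to multiply a vector by $I-B$ or by its inverse, where $B$ is a convex combination of divided differences of $G$. The counterpart of $I-B$ leaves $y^0$ unchanged and sends $y^j$ to $y^j-B_jy^{j-1}$. By (21) for the earlier nodes,

$$\|B\|\le\theta,\qquad\|B_j\|\le\theta,\qquad\|B_j-B|_{E_{j-1}}\|\le\delta+C\epsilon_{j-1}.$$

So multiplication by $I-B$ preserves (21), with a larger constant.

For $\xi=(I-B)^{-1}v$, both $\xi$ and $\hat\xi$ have norm at most $C/(1-\theta)$. Also

$$\hat\xi^j-\xi=(\hat v^j-v)+(B_j-B)\hat\xi^{j-1}+B(\hat\xi^{j-1}-\xi),$$

so $\|\hat\xi^j-\xi\|\le C'\epsilon_j+\theta\|\hat\xi^{j-1}-\xi\|$. Because $\theta<\vartheta$, induction on $j$ gives (21) for $\xi$ with the constant $\max\{2C/(1-\theta),\,C'/(1-\theta/\vartheta)\}$. This proves the claim.

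Now choose $\delta$ and $m$ with $C\epsilon_m\le\theta-\theta^2$. Then $\|\hat u\|\ge\|\hat u^m\|\ge\theta^2$.

*Step 3: the norm.* The dual unit sphere of $E$ has a $(1-\theta)$-net with at most $(3/(1-\theta))^{\dim E}$ elements. Dividing them by $\theta$ gives a norm $|y|=\max_i|\phi_i(y)|$ with $\|y\|\le|y|\le\|y\|/\theta$.

In this norm, $\Psi$ satisfies (C) on the ball $|y|<\theta^2$, with $\ell=\theta^{-2}$ and $\eta=h/\theta$. Thus $\ell\eta\le H$, and by Step 2 some node lies outside the ball. Normalizing gives (W), with a computable $M$.

*Step 4: the decision.* Statement (W) is a first-order sentence over the ordered field of real numbers. Its variables include the coefficients of the polynomial and of the functionals, and the starting points. By Tarski's theorem [14], the truth of such a sentence is decidable.

If (W) is true, then $h_n\le H$. If it is false, then $h_n\ge h$. Applying this test to consecutive points of a fine rational grid locates $h_n$ to within $\varepsilon/2$. Choose $n$ with $64/n^2\le\varepsilon/2$ and use (20). $\square$

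**Remark 2.** For the methods of Theorem 3, the proof shows that at every level above $h^*$ a breakdown already occurs on a triangular polynomial system in finitely many unknowns. The bound $M$ is enormous, so the algorithm is not meant for practical use.

We turn to local convergence. Fix $L_0,L>0$. Following [1], consider the conditions **(D)**: $\Omega=U(x^*,1/L_0)$, $F(x^*)=0$, the operator $F'(x^*)$ is invertible, and for all $u,v\in\Omega$,

$$\|F'(x^*)^{-1}(F'(u)-F'(x^*))\|\le L_0\|u-x^*\|,$$
$$\|F'(x^*)^{-1}(F'(u)-F'(v))\|\le L\|u-v\|.$$

To include (6), we also allow a second setting. In it $T_1=T_2$, the instructions need not distinguish the two spaces, and consistency is required for isomorphisms $A:T_1\to T_1$. Conditions (D) are then supplemented by a bound $\|F'(x^*)-cI\|\le b$, with fixed $b$ and $c$. The proof of Lemma 1 applies unchanged.

Consider radii $r\in(0,1/L_0)$ and all problems satisfying (D) whose starting points are within distance $r$ of $x^*$. Let $R_n$ be the supremum of the radii for which the first $nd$ steps are always defined. Let $R$ be the supremum of those for which all steps are always defined and $x_k\to x^*$.

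**Theorem 4.** *In either setting, every consistent method satisfies, for all $n\ge1$,*

$$R_n(L_0R_n)^{1/(2^n-1)}\le R\le R_n,\qquad\text{and hence}\qquad L_0(R_n-R)\le\frac1{e(2^n-1)}. \tag{22}$$

*If (D) holds and the starting points are within distance $r<R$ of $x^*$, then for $k\ge1$,*

$$L_0\|x_k-x^*\|\le(r/R)^{2^{\lceil k/d\rceil}}. \tag{23}$$

**Proof.** Clearly $R\le R_n$, so we may assume that $R_n>0$. Let $0<r<\rho<R_n$ and $q=r/\rho$. Take a problem whose starting points are within distance $r$ of $x^*$.

Form the chain (10) with every $A_j=F'(x^*)$ and with the norm $\max_j\|y^j\|/q^{2^j}$. It vanishes at $y^*=(x^*,\dots,x^*)$, and $U(y^*,1/L_0)\subseteq\Omega^{n+1}$. By (12), $\Phi'(y^*)$ is diagonal with all blocks equal to $F'(x^*)$, so the supplementary bound is preserved.

Each weight is the square of the preceding one. The derivative computation in Lemma 3 therefore shows that $\Phi$ satisfies both Lipschitz conditions with the same $L_0$ and $L$. The starting points $(x_{-i},x^*,\dots,x^*)$ are within distance $\rho$ of $y^*$, so $nd$ steps are defined. Lemma 1 gives

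$$L_0\|x_k-x^*\|<(r/\rho)^{2^n}\qquad\text{for }(n-1)d<k\le nd. \tag{24}$$

Put $R_\infty=\inf_nR_n\ge R$. If $r<\rho<R_\infty$, then (24) holds for all $n$, and the method converges. Thus $R=R_\infty$, and letting $\rho\uparrow R$ proves (23).

Next fix $n$ and $\rho<R_n$, and take $r=\rho(L_0\rho)^{1/(2^n-1)}<\rho$. The right side of (24) equals $L_0r$. After $nd$ steps, the last $d$ iterates are again within distance $r$ of $x^*$. Repeating the argument shows that all steps are defined, so $r\le R_\infty=R$.

Letting $\rho\uparrow R_n$ proves the first part of (22). The second follows from $t-t^{1+\alpha}\le\alpha t\log(1/t)\le\alpha/e$ for $0<t\le1$ and $\alpha>0$. $\square$

## 3. Numerical Experiments

The first example evaluates the universal error bound. The second shows that Theorem 1 depends on allowing systems of equations. The third tests the local estimate against a known radius.

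**Example 1.** Take any consistent method with $d=1$ that is stable at all levels below $1/2$, and let $h=1/4$. By Remark 1(b), estimate (19) applies with $H=1/2$. Table 1 compares it with Kantorovich's classical bound $2^{-n}(2h)^{2^n}$ for Newton's method [5]. Knowing nothing about the formula costs about one iteration here.

**Table 1.** Bounds on $\ell\|x_n-x^*\|$ for $h=1/4$.

| $n$ | Every such method: $2r_n$ | Newton: $2^{-n}(2h)^{2^n}$ |
|---|---|---|
| 1 | $5.00\times10^{-1}$ | $1.25\times10^{-1}$ |
| 2 | $1.43\times10^{-1}$ | $1.56\times10^{-2}$ |
| 3 | $1.34\times10^{-2}$ | $4.88\times10^{-4}$ |
| 4 | $1.27\times10^{-4}$ | $9.54\times10^{-7}$ |
| 5 | $1.14\times10^{-8}$ | $7.28\times10^{-12}$ |

**Example 2.** Consider the consistent method

$$y=x-F'(x)^{-1}F(x),\qquad B=I-F'(x)^{-1}F'(y),\qquad x_+=x+(I-8B^2)^2(y-x).$$

For a normalized *scalar* problem of level $h<1/2$, we have $|y|\le h$ and $|B|\le h$. So $\alpha=(1-8B^2)^2$ lies in $[0,1]$. With $t=\alpha h$, estimate (8) gives

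$$\Lambda_1\le\frac{h-t+t^2/2}{(1-t)^2}=\frac12-\frac{1-2h}{2(1-t)^2}\le h.$$

On the real line, therefore, all steps are defined at every level below $1/2$.

Nevertheless, for $h=8^{-1/2}=0.3535\ldots$ and $F(x)=x-h-x^2/2$, we get $B=h$ and $\alpha=0$. The iteration stays at $x_0=0$, whereas $x^*=0.4588\ldots$. Thus Theorem 1 would be false if only scalar equations were admitted.

Lemma 3 converts this stagnation into a breakdown. For $H=0.4$, sequence (13) gives $z_8=4.514\ldots$, so $2/z_8<|x_8-x^*|$. The corresponding chain is a system of nine quadratic equations of level $0.4$ on which one of the first eight steps is undefined.

**Example 3.** For Newton's method with $L_0=L=1$, the errors $e_k=\|x_k-x^*\|$ satisfy $e_{k+1}\le e_k^2/(2(1-e_k))$. Equality holds at every step for $F(x)=x-x|x|/2$. Hence $R_n^2=2R_{n-1}(1-R_n)$, with $R_0=1$. Table 2 shows the enclosures (22) of the known radius $R=2/3$ [6,7].

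**Table 2.** Enclosures of the optimal radius from $n$ steps.

| $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Lower bound | 0.5359 | 0.6005 | 0.6333 | 0.6499 | 0.6582 |
| Upper bound $R_n$ | 0.7321 | 0.6822 | 0.6705 | 0.6676 | 0.6669 |

## 4. Conclusions

For consistent methods under the Kantorovich conditions, convergence on all problems of a level below $1/2$ is equivalent to being well defined on all problems of a slightly higher level. One scalar sequence then bounds the error of every such method. The optimal constant is determined by finitely many steps, up to an error independent of the method. It is computable for methods of averaging type with rational coefficients. The optimal local radius obeys an analogous finite-step estimate, which also covers Steffensen-like methods and Stirling's method.

These are worst-case statements about classes of problems, and they do not decide convergence for an individual operator. They do not cover methods with line searches or other branching, or methods such as Picard's that are not exact on linear equations. It remains open whether Theorem 1 holds with a separate center-Lipschitz constant, and whether $h^*$ can be computed efficiently.
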